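# A Short Proof of the Quasi-Linear Time Bound for $L_\infty$-Constrained S-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a robust Markov decision process typically takes many evaluations of its Bellman operator. Behzadian, Petrik, and Ho (2021) showed that, for S-rectangular $L_\infty$ ambiguity sets, homotopy and bisection evaluate this operator at one state in time $\mathcal O(SA\log(SA))$, where $S$ and $A$ count states and actions. This paper gives a short proof of their theorem. The original argument classifies the bases of a parametric linear program and compares six kinds of pivots. We replace it with one loop invariant, which holds because a convex function that rises through a level stays above it. The proof needs no assumption about ties or degeneracy.

## 1 Introduction

A policy for a Markov decision process is usually computed from estimated transition probabilities, and it can perform poorly when the estimates are wrong. Robust MDPs (RMDPs) guard against this by letting an adversarial nature choose the probabilities from an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the S-rectangular sets considered here, all actions at a state share one budget for deviations from the estimate (Wiesemann, Kuhn, and Rustem, 2013).

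For one action and a fixed $L_\infty$ budget, nature faces a continuous knapsack problem, which is solved by sorting (Dantzig, 1957; Givan, Leach, and Dean, 2000). Dividing a shared budget is harder, because it involves nature's response to every possible share. Behzadian, Petrik, and Ho (2021), henceforth BPH, compute all these responses by a homotopy method and then divide the budget by bisection. Their main result, Theorem 4.1, says that this combination is correct and can be made to run in time $\mathcal O(SA\log(SA))$. Its proof uses nine lemmas and two intermediate theorems, assumes distinct objective coefficients, and cites earlier work for the cost of the bisection.

Our contribution is a simpler proof of that theorem. We consider the probability mass needed to put the $k$ cheapest successor states at their upper bounds and all others at their lower bounds. This mass is non-decreasing in $k$ and convex in the budget, and these two facts determine the homotopy path. The only outside results we use for the theorem are sorting and the minimax theorem.

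The algorithmic ideas come from earlier work. The homotopy path, its starting point, and the term *trader* are due to BPH. Lemma 3.1 is the classical greedy rule for the knapsack problem. The scalar reformulation and the breakpoint search in Section 4 follow Ho, Petrik, and Wiesemann (2018, 2021). We prove all of these steps here. The new part is the invariant (7), which replaces the analysis of bases, slopes, and pivots.

We know of no other proof of the theorem. Asadi et al. (2026) use the fixed-budget solution to analyze policy iteration and refer to BPH for its correctness. Ho, Petrik, and Wiesemann (2026) give a general framework for $\epsilon$-accurate S-rectangular updates, which they apply to weighted $L_1$ and $L_2$ norms and to divergences.

Section 2 states the problem. Section 3 computes nature's response for one action and all budgets, and Section 4 combines the actions to obtain the main theorem. Appendix A contains the proofs. Appendix B sharpens the running time to $\mathcal O(SA\log S)$.

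*Notation:* Vectors are bold, $\Delta^n$ is the probability simplex in $\mathbb R^n$, and $[x]_+=\max\{x,0\}$. We write $\mathbf 1$ for the all-ones vector and $\boldsymbol e_i$ for the $i$-th unit vector. Running times count arithmetic operations and comparisons.

## 2 Preliminaries: The Robust Bellman Operator

Consider an RMDP with states $\{1,\dots,S\}$, actions $\mathcal A=\{1,\dots,A\}$, rewards $r_{s,a}$, and discount factor $\gamma$. Fix a state $s$ and a value function $\boldsymbol v\in\mathbb R^S$, and put $\boldsymbol z_a=r_{s,a}\mathbf 1+\gamma\boldsymbol v$. Our arguments hold for arbitrary vectors $\boldsymbol z_a\in\mathbb R^S$.

Given nominal distributions $\bar{\boldsymbol p}_a\in\Delta^S$ and a budget $\kappa\ge0$, the S-rectangular ambiguity set at $s$ is the nonempty polytope

$$
\mathcal P_s=\Big\{(\boldsymbol p_a)_{a\in\mathcal A}\in(\Delta^S)^A \;\Big|\; \sum_{a\in\mathcal A}\|\boldsymbol p_a-\bar{\boldsymbol p}_a\|_\infty\le\kappa\Big\}.
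$$

The goal is to evaluate the robust Bellman operator

$$
(\mathfrak T\boldsymbol v)_s=\max_{\boldsymbol d\in\Delta^A}\ \min_{\boldsymbol p\in\mathcal P_s}\ \sum_{a\in\mathcal A}d_a\,\boldsymbol z_a^{\mathsf T}\boldsymbol p_a. \tag{1}
$$

Nature's *response function* for action $a$ and budget $\xi\ge 0$ is

$$
q_a(\xi)=\min_{\boldsymbol p\in\Delta^S}\big\{\boldsymbol z_a^{\mathsf T}\boldsymbol p \;\big|\; \|\boldsymbol p-\bar{\boldsymbol p}_a\|_\infty\le\xi\big\}. \tag{2}
$$

In the SA-rectangular model, each action has its own budget $\kappa_a$, and the operator is $\max_a q_a(\kappa_a)$.

The function $q_a$ is non-increasing because the feasible set grows with $\xi$. It is convex because a mixture of feasible points is feasible for the same mixture of budgets. For $\xi\ge1$, the whole simplex is feasible and $q_a(\xi)=\min_i z_{a,i}$.

## 3 Computing the SA-Rectangular Response in Quasi-Linear Time

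This section computes the entire function $q_a$. Section 3.1 gives an optimality test for one budget, and Section 3.2 maintains it as the budget grows. We drop the subscript $a$ and order the states so that $z_1\le\dots\le z_S$, breaking ties arbitrarily.

### 3.1 Properties of Nature's Optimal Response

For $k=0,\dots,S$, define the vector $\boldsymbol x^k(\xi)$ and its *mass* $m_k(\xi)$ by

$$
x^k_i(\xi)=\begin{cases}\bar p_i+\xi & \text{if } i\le k,\\ [\bar p_i-\xi]_+ & \text{if } i>k,\end{cases}
\qquad\qquad m_k(\xi)=\mathbf 1^{\mathsf T}\boldsymbol x^k(\xi). \tag{3}
$$

The feasible points of (2) are the points of mass one in the box $\boldsymbol x^0(\xi)\le\boldsymbol p\le\boldsymbol x^S(\xi)$, and each $\boldsymbol x^k(\xi)$ is a corner of this box. Directly from (3),

$$
m_k \text{ is convex},\qquad m_k(0)=1,\qquad m_0\le m_1\le\dots\le m_S,\qquad m_0\le1. \tag{4}
$$

For $\tau\in\{1,\dots,S\}$, start at the corner $\boldsymbol x^{\tau-1}$ and give the missing mass to state $\tau$, called the *trader*:

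$$
\boldsymbol p^\tau(\xi)=\boldsymbol x^{\tau-1}(\xi)+\big(1-m_{\tau-1}(\xi)\big)\,\boldsymbol e_\tau. \tag{5}
$$

The next lemma, proved in Appendix A.1, says when this vector solves (2).

**Lemma 3.1.** *If $m_{\tau-1}(\xi)\le1\le m_\tau(\xi)$, then $\boldsymbol p^\tau(\xi)$ is feasible and optimal in (2).*

### 3.2 Homotopy Algorithm

Algorithm 1 increases $\xi$ and lowers $\tau$ by one whenever $m_{\tau-1}$ is about to exceed $1$. It also pauses at each $\bar p_i$, so that all the functions in (3) are affine during each step.

---

**Algorithm 1** Homotopy method for $q$

1. Sort $\boldsymbol z$, reorder $\bar{\boldsymbol p}$ accordingly, and make a separate sorted list of the $\bar p_i$.
2. Set $\xi\leftarrow0$ and $\tau\leftarrow\lceil S/2\rceil$. Record $(0,\boldsymbol z^{\mathsf T}\bar{\boldsymbol p})$.
3. **while** $\xi<1$ **do**
4. &emsp; Let $c$ be the smallest of $\bar p_1,\dots,\bar p_S,1$ that exceeds $\xi$.
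5. &emsp; **if** $m_{\tau-1}(c)\le1$ **then** set $\xi\leftarrow c$
6. &emsp; **else** move $\xi$ to the point of $[\xi,c)$ where $m_{\tau-1}=1$, and then set $\tau\leftarrow\tau-1$.
7. &emsp; Record $(\xi,\boldsymbol z^{\mathsf T}\boldsymbol p^\tau(\xi))$.
8. **return** the recorded points.

---

**Example 3.2.** *For the instance $\boldsymbol z=(-1,0,1,2,3,4)$, $\bar{\boldsymbol p}=(0,0.1,0.3,0.1,0.2,0.3)$ of BPH, the recorded points are*

$$(0,\,2.3),\quad(0.1,\,1.4),\quad(0.2,\,0.6),\quad(0.3,\,0),\quad(0.45,\,-0.45),\quad(1,\,-1).$$

*The trader changes once, from $3$ to $2$, when $m_2(\xi)=0.1+2\xi$ reaches $1$ at $\xi=0.45$.*

The algorithm never checks the second inequality of Lemma 3.1. It has no need to: the trader moves down to $k$ only when $m_k$ rises through $1$, and convexity keeps $m_k$ above $1$ afterwards. This observation yields the following theorem, proved in Appendix A.1.

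**Theorem 3.3.** *Algorithm 1 stops after at most $\lceil 3S/2\rceil$ iterations and can be implemented in time $\mathcal O(S\log S)$. On $[0,1]$, the function $q$ is the linear interpolation of the recorded points.*

We close the section with the form of the method given by BPH (their Algorithm 1). Besides the trader, it keeps *receivers* with $p_i=\bar p_i+\xi$, *donors* with $p_i=\bar p_i-\xi$, and *nones* with $p_i=0$. It starts with trader $\lceil S/2\rceil$, receivers below it, and donors above it. It increases $\xi$ as far as feasibility permits and then applies the first of these rules that fits:

1. A donor with probability $0$ becomes a none.
2. A trader with probability $0$ becomes a none.
3. A trader with probability $\bar p_\tau-\xi$ becomes a donor.

Under rules 2 and 3, the last receiver becomes the trader. The method stops when the objective has slope zero and extends $q$ as a constant. This is the same path in different notation: rule 1 is the positive part in (3), and rules 2 and 3 are Line 6.

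**Corollary 3.4.** *The homotopy method of BPH also computes $q$ in $\mathcal O(S)$ iterations.*

## 4 Computing the S-Rectangular Operator in Quasi-Linear Time

We now divide the budget among the actions. The least budget that holds action $a$ to a value of at most $u$, and the total over all actions, are

$$
q_a^{-1}(u)=\min\{\xi\ge0\mid q_a(\xi)\le u\},\qquad B(u)=\sum_{a\in\mathcal A}q_a^{-1}(u), \tag{6}
$$

where $\min\emptyset=\infty$.

Being convex and non-increasing, $q_a$ decreases strictly until it reaches its minimum $q_a(1)$. To obtain $q_a^{-1}$ on $[q_a(1),q_a(0)]$, we therefore keep the recorded points up to the first one that attains the minimum, swap their coordinates, and interpolate. The function $q_a^{-1}$ is infinite below this interval and zero above it.

**Lemma 4.1.** *For every $u\in\mathbb R$, we have $(\mathfrak T\boldsymbol v)_s\le u$ if and only if $B(u)\le\kappa$.*

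Plain bisection (Algorithm 2 of BPH) uses this test to halve the interval $[\min_{a,i}z_{a,i},\ \max_{a,i}z_{a,i}]$ until its length is at most $2\epsilon$, and then returns the midpoint. Bisecting the list of recorded values instead gives an exact answer.

---

**Algorithm 2** Exact bisection method for $(\mathfrak T\boldsymbol v)_s$

1. Run Algorithm 1 for each action. Let $Y$ list the second coordinates of all recorded points.
2. Set $u_-\leftarrow\max_a q_a(1)$ and $u_+\leftarrow\max_a q_a(0)$.
3. **if** $B(u_-)\le\kappa$ **then return** $u_-$.
4. **while** $Y$ has entries in the open interval $(u_-,u_+)$ **do**
5. &emsp; Let $u$ be a median of those entries.
6. &emsp; **if** $B(u)\le\kappa$ **then** $u_+\leftarrow u$ **else** $u_-\leftarrow u$.
7. **return** $u_-+(u_+-u_-)\,\dfrac{B(u_-)-\kappa}{B(u_-)-B(u_+)}$.

---

The following is Theorem 4.1 of BPH, without the assumption of distinct coefficients. It is proved, along with Lemma 4.1, in Appendix A.2.

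**Theorem 4.2.** *For every state $s$, Algorithms 1 and 2 compute $(\mathfrak T\boldsymbol v)_s$ exactly in time $\mathcal O(SA\log(SA))$. Either form of the homotopy method, followed by plain bisection, computes it to any precision $\epsilon>0$.*

## 5 Conclusion

The correctness of the $L_\infty$ homotopy method follows from the elementary properties (4) of the mass functions. One invariant covers the starting point, the direction in which the trader moves, and all degenerate steps.

Properties (4) also hold for a weighted norm $\max_i|p_i-\bar p_i|/\sigma_i$ with $\sigma_i>0$, once $\xi$ is replaced by $\sigma_i\xi$ in (3). Algorithm 1 then starts at $\tau=S$, which is valid because $m_S\ge1$. It pauses at the ratios $\bar p_i/\sigma_i$, and the final budget $1$ becomes $1/\min_i\sigma_i$. The same proof gives at most $2S$ iterations and the same running times.

## A Technical Results and Proofs

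### A.1 Proofs of Results in Section 3

*Proof of Lemma 3.1.* By the hypothesis, $\boldsymbol p^\tau$ lies on the segment between the corners $\boldsymbol x^{\tau-1}$ and $\boldsymbol x^\tau$. It has mass one, so it is feasible. Any feasible $\boldsymbol p$ has the same mass, and hence

$$
\boldsymbol z^{\mathsf T}(\boldsymbol p-\boldsymbol p^\tau)=\sum_{i\ne\tau}(z_i-z_\tau)(p_i-p_i^\tau)\ge0.
$$

Indeed, both factors are non-positive for $i<\tau$ and non-negative for $i>\tau$. $\square$

*Proof of Theorem 3.3.* We show that whenever Line 3 is reached, $\tau\ge1$ and

$$
m_{\tau-1}(\xi)\le1\le m_\tau(\eta)\qquad\text{for all }\eta\ge\xi. \tag{7}
$$

Initially $m_{\tau-1}(0)=1$, and dropping the positive parts in (3) gives $m_\tau(\eta)\ge1+(2\tau-S)\eta\ge1$.

Suppose that an iteration starts from a pair $(\xi,\tau)$ satisfying (7). No $\bar p_i$ lies in $(\xi,c)$, so $m_{\tau-1}$ and $\boldsymbol p^\tau$ are affine on $[\xi,c]$. In either branch, the new budget $\xi'$ is therefore well defined, and $m_{\tau-1}\le1\le m_\tau$ throughout $[\xi,\xi']$. By Lemma 3.1, $q$ equals the affine function $\boldsymbol z^{\mathsf T}\boldsymbol p^\tau$ on this interval.

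Line 5 preserves (7) by its own test. In Line 6, the convex function $m_{\tau-1}$ equals $1$ at $\xi'$ and has positive slope on $[\xi',c]$, so it is at least $1$ on $[\xi',\infty)$. Also, $\tau\ge2$ because $m_0\le1<m_{\tau-1}(c)$, and $m_{\tau-2}(\xi')\le m_{\tau-1}(\xi')=1$. This is (7) for the pair $(\xi',\tau-1)$.

By (7) and Lemma 3.1, every recorded point lies on the graph of $q$, and we have shown that $q$ is affine between consecutive points. Line 5 advances $\xi$ at most $S+1$ times, and Line 6 lowers $\tau$ at most $\lceil S/2\rceil-1$ times. Thus there are at most $\lceil3S/2\rceil$ iterations, including steps of length zero.

For the running time, (5) shows that an iteration needs only the sums $\mathbf 1^{\mathsf T}\boldsymbol x^{\tau-1}$ and $\boldsymbol z^{\mathsf T}\boldsymbol x^{\tau-1}$. Store the current slope and intercept of each. Coordinate $i$ of $\boldsymbol x^{\tau-1}$ is given by one of the formulas $\bar p_i+\xi$, $\bar p_i-\xi$, or $0$. Its formula changes at most twice: when $\tau$ reaches $i$ and when $\xi$ reaches $\bar p_i$. Each change updates the four stored numbers in constant time. A pointer moving through the sorted list of the $\bar p_i$ supplies $c$ and the changes of the second kind. All work after sorting therefore takes time $\mathcal O(S)$. $\square$

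*Proof of Corollary 3.4.* We check that the method keeps its vector equal to $\boldsymbol p^\tau(\xi)$ and maintains (7). Both hold initially, and neither is affected by a feasible increase of $\xi$ or by rule 1.

Suppose that the method is blocked and no donor is at zero. Its vector then agrees with $\boldsymbol p^\tau$ slightly beyond $\xi$. Since $m_\tau\ge1$ there, Lemma 3.1 shows that $m_{\tau-1}$ must be rising through $1$. The trader thus has probability $[\bar p_\tau-\xi]_+$, and rule 2 or 3 performs Line 6. This leaves the vector unchanged and preserves (7), as shown above. Hence the vector is always optimal. Each state changes its role at most three times, so there are $\mathcal O(S)$ iterations.

Finally, the slope of the objective is $-\sum_i|z_i-z_\tau|$, summed over receivers and donors. When it vanishes, all mass lies on states with $z_i=z_\tau=z_1$, so $q$ has reached its minimum. $\square$

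### A.2 Proofs of Results in Section 4

*Proof of Lemma 4.1.* The minimax theorem (von Neumann, 1928) states that $\max_{x\in X}\min_{y\in X'} f(x,y)=\min_{y\in X'}\max_{x\in X}f(x,y)$ for bilinear $f$ and nonempty polytopes $X,X'$. Applied to (1), it gives

$$
(\mathfrak T\boldsymbol v)_s=\min_{\boldsymbol p\in\mathcal P_s}\ \max_{a\in\mathcal A}\ \boldsymbol z_a^{\mathsf T}\boldsymbol p_a .
$$

This is at most $u$ exactly when there are distributions $\boldsymbol p_a$ with $\boldsymbol z_a^{\mathsf T}\boldsymbol p_a\le u$ whose distances from the $\bar{\boldsymbol p}_a$ sum to at most $\kappa$. By (2) and (6), the least possible sum is $B(u)$. $\square$

*Proof of Theorem 4.2.* By Theorem 3.3 and Corollary 3.4, either homotopy method yields all the $q_a$, and hence $B$. The value (1) lies between the smallest and largest $z_{a,i}$, and by Lemma 4.1 each halving keeps it in the interval. This proves the claim about plain bisection.

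For Algorithm 2, Lemma 4.1 says that we must find the least $u$ with $B(u)\le\kappa$. After Line 2, $B$ is finite exactly on $[u_-,\infty)$, and $B(u_+)=0$. A return in Line 3 is therefore correct. Otherwise $B(u_-)>\kappa\ge B(u_+)$, and the loop preserves these inequalities. When it ends, no recorded value lies in $(u_-,u_+)$, so $B$ is affine and strictly decreasing on $[u_-,u_+]$. Line 7 returns the point of this interval where $B=\kappa$. Since $B$ is non-increasing, this is the least $u$ sought.

Line 1 takes time $\mathcal O(SA\log S)$ and produces $\mathcal O(SA)$ points. Once $Y$ is sorted, the loop is a binary search with $\mathcal O(\log(SA))$ iterations. Each evaluates $B$ in time $\mathcal O(SA)$ by scanning the recorded points. The total is $\mathcal O(SA\log(SA))$. $\square$

## B Faster Bisection for Many Actions

The introduction and conclusion of BPH quote the bound $\mathcal O(SA\log S)$, which is stronger than their Theorem 4.1 when $A$ is very large. It follows from the standard technique of pruning at medians, as in Brucker (1984). We use the fact that a median of $n$ numbers can be found in time $\mathcal O(n)$ (Blum et al., 1973).

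**Proposition B.1.** *Algorithm 2 can be implemented in time $\mathcal O(SA\log S)$.*

*Proof.* On $[q_a(1),\infty)$, the function $q_a^{-1}$ is continuous, piecewise affine, and eventually zero. It is thus the sum of $w\,[y-u]_+$ over its breakpoints $y>q_a(1)$, where $w$ is the increase in slope at $y$. In time $\mathcal O(SA)$ we can therefore write

$$
B(u)=\sum_j w_j\,[y_j-u]_+\qquad\text{for } u\ge\max_a q_a(1),
$$

with one term for each entry $y_j$ of $Y$, some of weight zero.

A term with $y_j\notin(u_-,u_+)$ is affine on the current interval and on all later ones. Before each iteration, remove all such terms from the list and add them to one stored affine function. Finding the median, evaluating $B$, and pruning again then take time linear in the number of remaining terms, without sorting $Y$. Each iteration removes at least half of these terms. The loop therefore costs $\mathcal O(SA)$ in total, and Line 1 dominates the running time. $\square$
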